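\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\res}{\operatorname{res}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\St}{\mathrm{St}}
\newcommand{\inv}{\mathrm{inv}}

\title{Optimal Latent Dimension of Group Invariant / Equivariant Networks\\
via Widths of Quotient Feature Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The quotient feature space $[0,1]^n/G$ of a permutation group $G$ was introduced to describe the generalization of invariant networks through its volume. We ask how many features this space has, that is, how many continuous measurements locate its points to a given accuracy in the supremum norm. We answer the question for every $G$. Let $\kappa_j$ be the least number of colors in a coloring of the $n$ coordinates whose stabilizer has more than $j$ orbits. We prove that the best accuracy attainable with $j<n$ features is $1/\kappa_j$, up to a constant factor independent of $G$, $n$ and $j$. The same holds for the Urysohn $j$-width of the quotient, and an invariant ReLU network with $2j+1$ outputs attains this accuracy. It follows that the latent dimension equals the logarithm of the covering number, up to a constant change of scale and an unavoidable logarithmic factor. We also obtain a width--volume inequality with a dimension-free constant, which is two-sided for transitive groups.
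\end{abstract}

\section{Introduction}

Group invariant networks are standard tools for sets, point clouds and graphs \citep{zaheer,qi,maron}. Many of them first map the input to a vector of invariant features and then apply an ordinary network. For a permutation group $G\le S_n$, \citet{sannai} proposed to analyze invariant networks through the \emph{quotient feature space} (QFS) $\Delta_G=[0,1]^n/G$. Its volume is $1/|G|$, and they used its covering numbers to study how many samples are needed.

It is less clear how many \emph{features} are needed. Dividing by a finite group does not lower the dimension, so a lossless continuous representation of $\Delta_G$ has at least $n$ coordinates. At positive accuracy the answer can be very different. A set of $n$ numbers is located to accuracy $\varepsilon$ by a histogram with $O(1/\varepsilon)$ bins, however large $n$ is. The cube $[0,1]^n$ itself cannot spare one coordinate at any accuracy below its diameter. For a general group, one has to decide when such compression is possible and what obstructs it.

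We show that a single combinatorial quantity decides this. Color the coordinates with $k$ colors, and count the orbits on $\{1,\dots,n\}$ of the subgroup that preserves the coloring. Let $\omega_k(G)$ be the largest possible count, and put
\[
 \kappa_j(G):=\min\{k : \omega_k(G)>j\},\qquad 0\le j<n .
\]
Our results are as follows.

\textit{(i) Widths of Quotient Feature Spaces}:
Each coloring yields an isometric copy of a cube in $\Delta_G$, and a cube cannot be compressed. We prove that these cubes are the only obstruction.

\begin{theorem}[Informal Theorem \ref{thm:main}]
Let $G\le S_n$ be arbitrary. If all $G$-invariant $1$-Lipschitz functions are to be predicted from one common set of $j<n$ continuous features, the optimal worst-case error is
\[
 \Theta\big(1/\kappa_j(G)\big),
\]
with absolute implied constants. This error is attained by $2j+1$ features that are themselves $G$-invariant.
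\end{theorem}

Table \ref{tab} gives examples. Point clouds can be compressed to a dimension that does not depend on the number of points. Weighted graphs cannot lose even one dimension at any accuracy below $1/3$, although their QFS also has factorially small volume.

\textit{(ii) Roles of Volume and Covering Numbers}:
The latent dimension is the logarithm of the covering number of $\Delta_G$, up to a constant change of scale and a logarithmic factor (Corollary \ref{cor:cover}). For transitive $G$, compression first becomes possible at accuracy of order $\vol(\Delta_G)^{1/n}$ (Corollary \ref{cor:vol}).

The upper bound has two technical parts. First, we locate the interchangeable pieces of the input and show that histograms of them use no more features than a suitable cube has dimensions. Second, since these histograms need not be invariant, we replace them by coarser histograms and recover the lost information by a spectral construction of small dimension.

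\begin{table}[t]
\centering
\begin{tabular}{llll}\toprule
Data & Group & $\omega_k(G)$, $k\ge2$ & Accuracy, $j<n$ features\\\midrule
$n$ scalars & $S_n$ & $\min(n,k)$ & $\Theta((j+1)^{-1})$\\
$m$ points in $\R^d$, $n=dm$ & $S_m$ & $d\min(m,k^d)$ & $\Theta((j+1)^{-1/d})$\\
Cyclic signals & $C_n$ & $n$ & $\ge 1/3$\\
Graphs, $n=\binom m2$, $m\ge6$ & $S_m$ & $n$ & $\ge 1/3$\\\bottomrule
\end{tabular}
\caption{Examples of Theorem \ref{thm:main}. The last row uses an asymmetric graph as the coloring.}
\label{tab}
\end{table}

\subsection{Related Work}

\citet{wagstaff} proved that Deep Sets on $n$ scalars needs latent dimension $n$ for universal approximation. \citet{dym} showed that $2n+1$ invariants separate orbits in great generality. \citet{siegel} bound the number of parameters of several invariant architectures as a function of the accuracy. Pooling over a grid of cells is a familiar device for point clouds \citep{qi}. We know of no earlier result that determines the latent dimension, as a function of the accuracy, for general permutation groups.

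In metric geometry, dimension at a given scale is measured by Urysohn widths \citep{gromov,lw}. These are bounded in terms of volume or Hausdorff content by \citet{guth}, \citet{llnr} and \citet{nabutovsky}. Section \ref{sec:compare} compares these bounds with ours.

The number $\kappa_{n-1}(G)$ is the \emph{distinguishing number}: the least number of colors in a coloring with trivial stabilizer. \citet{dhm} determined it for transitive groups up to a factor $48$. Our group-theoretic step borrows from their method, which descends through block systems and treats linked alternating factors by the lemma of \citet{scott}. That groups with few orbits on colorings must involve large alternating groups goes back to \citet{bbt} and \citet{bp}. See \citet{sabatini} for stabilizers of colorings in solvable groups.

\subsection{Notation}

We write $[n]=\{1,\dots,n\}$ and $I=[0,1]^n$. Permutations act by $(gx)_i=x_{g^{-1}i}$. A $k$-\emph{coloring} is an element $c\in[k]^n$, and $G_c$ is its stabilizer. Stabilizers of sets are setwise unless stated otherwise. The number of $G$-orbits of $k$-colorings is $N_k(G)$. Both $N_k$ and $\omega_k$ are nondecreasing in $k$. Pairing colorings gives
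\begin{equation}\label{eq:super}
 N_{kl}(G)\ge N_k(G)N_l(G).
\end{equation}
For $L\le S_d$, the wreath products $L\wr S_m$ and $L\wr A_m$ act on $m$ copies of $[d]$. A permutation of a subset of $[n]$ is extended by the identity. Complete proofs are in the supplement.

\section{Definition and Problem Setting}\label{sec:setting}

\subsection{Quotient Feature Spaces and Encoders}

Following \citet{sannai}, we put $\Delta_G=I/G$. We use the supremum norm, in which they measure covering numbers, so the metric is
\[
 d_G(x,y):=\min_{g\in G}\|gx-y\|_\infty .
\]
Let $\cN_\varepsilon(\Delta_G)$ be the least number of closed $\varepsilon$-balls that cover $\Delta_G$. A deep neural network (DNN) is a ReLU network with an affine output layer. It is called invariant if the function it computes is invariant.

\begin{definition}[Resolution and Widths]
An \emph{encoder} is a continuous map $\Phi$ defined on $I$. Its \emph{resolution} is
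\[
 \res_G(\Phi):=\sup\{d_G(x,y):\Phi(x)=\Phi(y)\}.
\]
We consider its infimum over three classes of encoders:
\begin{itemize}\setlength{\itemsep}{0pt}
\item $b_j(G)$, over all encoders $I\to\R^j$;
\item $b_j^{\inv}(G)$, over $G$-invariant encoders $I\to\R^j$;
\item $u_j(G)$, over $G$-invariant encoders into polyhedra of dimension at most $j$.
\end{itemize}
The number $u_j(G)$ is the \emph{Urysohn $j$-width} of $\Delta_G$. The \emph{latent dimension} at accuracy $\varepsilon$ is $\dim_\varepsilon\Delta_G:=\min\{j:u_j(G)\le\varepsilon\}$.
\end{definition}

Clearly $b_j,u_j\le b_j^{\inv}$. Also $u_n=0$, because $\Delta_G$ is an $n$-dimensional polyhedron.

\subsection{Formulation of Approximation Problem}

Suppose one encoder is shared by all tasks and only the network after it depends on the task. The resolution then gives the exact worst-case error.

\begin{proposition}\label{prop:error}
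For every encoder $\Phi:I\to\R^j$,
\[
 \sup_f\ \inf_\rho\ \|f-\rho\circ\Phi\|_{L^\infty(I)}=\tfrac12\res_G(\Phi),
\]
where $f$ ranges over $G$-invariant $1$-Lipschitz functions and $\rho$ over DNNs. Moreover, $b_j$ and $b_j^{\inv}$ do not change if the encoders are required to be DNNs.
\end{proposition}

\section{Quotient Feature Spaces and Colorings}\label{sec:qfs}

\subsection{Cubes in QFS}

Near a point whose coordinates follow a coloring, the orbits of the stabilizer can be moved independently. This gives the lower bound.

\begin{proposition}[Cubes]\label{prop:cube}
For every $k\ge1$, the space $\Delta_G$ contains an isometric copy of the cube $[0,\frac1{2k-1}]^{\omega_k(G)}$ with the supremum metric. Hence $u_j(G),b_j(G)\ge\frac1{2k-1}$ whenever $j<\omega_k(G)$.
\end{proposition}

\subsection{Compression of QFS}

\subsubsection{Wreath Product Case}

Let $L\le S_d$, and let the input be $x=(x_1,\dots,x_m)$ with $x_i\in[0,1]^d$. For $q\ge1$, let $\cA$ be the set of $L$-orbits on the grid $\{\frac1{2q},\frac3{2q},\dots,\frac{2q-1}{2q}\}^d$, so that $|\cA|=N_q(L)$. Define the \emph{histogram} $h=(h_\alpha)_{\alpha\in\cA}$ by
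\[
 \psi_\alpha(z):=\frac{(1/q-\operatorname{dist}(z,\alpha))_+}{\sum_{\alpha'\in\cA}(1/q-\operatorname{dist}(z,\alpha'))_+},
 \qquad h_\alpha(x):=\frac1m\sum_{i=1}^m\psi_\alpha(x_i).
\]
It is continuous and $(L\wr S_m)$-invariant, with values in the simplex with vertex set $\cA$.

\begin{lemma}[Histograms]\label{lem:hist}
We have $\res_{L\wr S_m}(h)\le2/q$. If $m>N_q(L)$, then $\res_{L\wr A_m}(h)\le3/q$.
\end{lemma}

We apply this lemma inside iterated wreath products.

\begin{definition}[Tree Pair]
A \emph{tree pair} is a pair of permutation groups $T^+\le T$ built from the trivial pair on one point by two operations: direct product on a disjoint union, and
\[
 (R^+,R)\longmapsto(R^+\wr A_m,\ R\wr S_m),\qquad m\ge7 .
\]
The second operation creates a \emph{crowd}, namely the family of $m$ copies of the domain of $R$. These copies are its \emph{members}, their union is its \emph{support}, and $(R^+,R)$ is its \emph{member pair}. The crowds of $R$ are copied into each member.
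\end{definition}

Fix $k$. A crowd is \emph{saturated} if $m>N_k(R^+)$. It is \emph{selected} if it is saturated and does not lie in a member of another saturated crowd. Selected crowds have disjoint supports. Replacing each of them by a histogram leaves
\[
 D_k(T):=\#\{\text{points outside the selected crowds}\}+\sum_{\text{selected crowds}}N_k(R^+)
\]
features. The next lemma says that this count is matched by a cube.

\begin{lemma}[Counting]\label{lem:count}
Every tree pair on $n$ points satisfies
\[
 D_k(T)\le\omega_{3k}(T)\qquad\text{and}\qquad N_k(T^+)\le(n+k)^{D_k(T)} .
\]
\end{lemma}

\subsubsection{General Finite Group Case}

A bounded number of colors reduces any permutation group to a tree pair.

\begin{proposition}[Reduction]\label{prop:structure}
Let $C_0=221^9$. For every $G\le S_n$ there are a tree pair $T^+\le T$ on $[n]$ and a $C_0$-coloring $c$ such that
\[
 T^+\le G,\qquad G_c\le T,
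\]
and every element of $G$ maps crowds to crowds.
\end{proposition}

For any coloring $c'$, the stabilizer of $(c,c')$ in $G$ is contained in $T_{c'}$, so it has at least as many orbits. With Lemma \ref{lem:count} this gives
\begin{equation}\label{eq:budget}
 D_k(T)\le\omega_{3C_0k}(G).
\end{equation}

\section{Latent Dimension of Invariant DNNs}\label{sec:inv}

We now state the main result.

\begin{theorem}[Widths of QFS]\label{thm:main}
There is an absolute constant $C$ such that, for every $n$, every $G\le S_n$ and every $0\le j<n$, the number $\kappa=\kappa_j(G)$ satisfies
\[
 \frac1{2\kappa-1}\le u_j(G)\le\frac C\kappa,\qquad
 \frac1{2\kappa-1}\le b_j(G)\le\frac C\kappa,\qquad
 b^{\inv}_{2j+1}(G)\le\frac C\kappa .
\]
In particular, for $0<\varepsilon\le1/2$,
\begin{equation}\label{eq:dim}
 \omega_{\lfloor1/(2\varepsilon)\rfloor}(G)\ \le\ \dim_\varepsilon\Delta_G\ \le\ \omega_{\lceil C/\varepsilon\rceil}(G).
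\end{equation}
\end{theorem}

Thus requiring the features to be invariant at most doubles their number, plus one, and costs a constant factor in accuracy. The theorem also connects the latent dimension with the quantities of \citet{sannai}.

\begin{corollary}[Latent Dimension and Covering Number]\label{cor:cover}
Let $C'=8C$. For every $G\le S_n$ and $0<\varepsilon\le1/2$,
\[
 \dim_\varepsilon\Delta_G\le\log_2\cN_{\varepsilon/C'}(\Delta_G),
 \qquad
 \log\cN_\varepsilon(\Delta_G)\le\big(\dim_{\varepsilon/C'}\Delta_G\big)\log(n+1/\varepsilon).
\]
\end{corollary}

The factor $\log n$ is necessary. For $S_n$ we have $\cN_{1/4}=n+1$, while the latent dimension at each fixed accuracy is bounded in $n$.

\begin{corollary}[Width and Volume]\label{cor:vol}
Every $G\le S_n$ satisfies $u_{n-1}(G)\le C\vol(\Delta_G)^{1/n}$. If $G$ is transitive and $n>1$, then also $u_{n-1}(G)\ge\frac1{96}\vol(\Delta_G)^{1/n}$.
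\end{corollary}

\textit{Proof sketch for Theorem \ref{thm:main}}:
The lower bounds are Proposition \ref{prop:cube}. The upper bounds take three steps.

First, we replace each selected crowd by its $R^+$-histogram. By Lemma \ref{lem:hist} and \eqref{eq:budget}, this proves the bound on $b_j$.

Second, we enlarge $R^+$ to a group $\widehat L$ whose histogram is compatible with the action of $G$. This can lose information. For example, let $G$ consist of the elements $(l_1,\dots,l_m)\pi$ of $C_3\wr S_m$ with $l_1\cdots l_m=1$. The histogram of the raw triples is not invariant. The histogram of their $C_3$-orbits is invariant, but it confuses inputs at distance $1$. We prove that the ambiguity always has at most $r=N_{2C_0}(R^+)$ values, a number that does not grow as the accuracy improves.

Third, we resolve the ambiguity equivariantly, using at most $r^4$ eigenfunctions of a kernel over each small set of histograms. By \eqref{eq:super}, a factor polynomial in $r$ is absorbed by a constant factor in the number of colors. Passing to the quotient by $G$ finishes the proof. \qed

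\section{Latent Dimension of Equivariant DNNs}\label{sec:equiv}

Let $G$ be transitive and let $\St(G)$ be the stabilizer of the point $1$. Choose $\tau_i\in G$ with $\tau_i(i)=1$ and $\tau_1=\mathrm{id}$. The $G$-equivariant maps $f:I\to\R^n$ are exactly the maps $(f_1\circ\tau_i)_{i\in[n]}$ with $f_1$ invariant under $\St(G)$ \citep{stc}. We therefore consider networks of the form
\begin{equation}\label{eq:equiv}
 x\longmapsto\big(\rho(\Phi(\tau_ix))\big)_{i\in[n]},
\end{equation}
which are exactly equivariant when $\Phi$ is $\St(G)$-invariant.

\begin{theorem}[Features of Equivariant DNN]\label{thm:equiv}
Let $G$ be transitive, $0\le j<n$ and $\kappa=\kappa_j(G)$. There is an $\St(G)$-invariant DNN $\Phi:I\to\R^{2j+1}$ such that every $G$-equivariant $1$-Lipschitz map is within $2C/\kappa$ of a network \eqref{eq:equiv}. For every continuous $\Phi:I\to\R^j$, some such map is at distance at least $1/(4\kappa)$ from all networks \eqref{eq:equiv}.
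\end{theorem}

Although $\Delta_{\St(G)}$ has $n$ times the volume of $\Delta_G$, the features per output coordinate obey the same law as in the invariant case.

\section{Discussion and Comparison}\label{sec:compare}

\subsection{Effect of Volume}

For transitive groups the volume determines the last width $u_{n-1}$, but not the others. Let $n=a^2$ with $a$ even. The groups $S_a\wr C_a$ and $S_2\times S_{n/2}$ are transitive on $n$ points, and both have $\vol(\Delta_G)^{1/n}=\Theta(n^{-1/2})$. For the first, coloring one block gives $\omega_2\ge a$, so $u_{a-1}\ge1/3$. For the second, $\omega_k\le2k^2$, so $u_{a-1}=O(n^{-1/4})$.

\subsection{Relation with Wagstaff et al.\ (2022)}

\citet{wagstaff} exhibit a function of $n$ scalars on which sum pooling with $n-1$ features does no better than a constant. Their encoder must be a sum but may depend on the target. Ours is arbitrary but is shared by all targets. The results are consistent: the histogram is a sum, so by Lemma \ref{lem:hist} such a function must have Lipschitz constant $\Omega(n)$ relative to its oscillation. Theorem \ref{thm:main} fixes the Lipschitz constant and gives the error for every number of features and every group.

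\subsection{Relation with Nabutovsky (2022)}

For a compact metric space $X$, Theorem 1.4 of \citet{nabutovsky} bounds the Urysohn $(j-1)$-width by $8j\,\mathrm{HC}_j(X)^{1/j}$, where $\mathrm{HC}_j$ is the Hausdorff content. For $\Delta_G$ this gives $u_{n-1}\le4n\vol(\Delta_G)^{1/n}$, which exceeds the diameter because $|G|\le n^n$. With $j=\lceil\log_2\cN_\delta\rceil$ it gives $u_{j-1}\le16j\delta$. Corollaries \ref{cor:vol} and \ref{cor:cover} remove the factors $n$ and $j$ for quotient feature spaces, and they add converse inequalities.

\subsection{Limitations}

Our constant $C$ is enormous, and we have not tried to reduce it. We bound the number of outputs of the encoder, but not its size or the Lipschitz constant of the decoder. We do not determine the best factor in $2j+1$. The proof relies on the classification of finite simple groups through the results of \citet{seress97} and \citet{dolfi}.

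\section{Conclusion}

We determined all Urysohn widths of all quotient feature spaces of permutation groups, up to one absolute constant. They are given by orbit counts of stabilizers of colorings, and they describe the optimal error of invariant and equivariant networks with a shared bottleneck.

\appendix
\section{Supplement}

Apart from textbook facts, we use three results on distinguishing numbers. All three are stated in Section 1 of \citet{dhm}.
\begin{itemize}\setlength{\itemsep}{0pt}
\item[(D1)] A primitive group that does not contain the alternating group of its degree has distinguishing number at most $4$ \citep{seress97,dolfi}.
\item[(D2)] A solvable permutation group has distinguishing number at most $5$ \citep{seress96}.
\item[(D3)] A transitive group of degree $n>1$ has distinguishing number at most $48|G|^{1/n}$ \citep[Theorem 1.2]{dhm}.
\end{itemize}

\subsection{Proof for Section \ref{sec:setting}}

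\begin{proof}[Proof of Proposition \ref{prop:error}]
If $\Phi(x)=\Phi(y)$, the target $f=d_G(x,\cdot)$ forces an error of at least $d_G(x,y)/2$.

Conversely, let $\delta>\res_G(\Phi)$. By compactness there is $\eta>0$ such that $d_G(x,y)\ge\delta$ implies $\|\Phi(x)-\Phi(y)\|\ge\eta$. Given $f$, put
\[
 \rho(z)=\min_{y\in I}\big(f(y)+\|z-\Phi(y)\|/\eta\big).
\]
Since $|f(x)-f(y)|\le d_G(x,y)\le1$, we have $f-\delta\le\rho\circ\Phi\le f$. So $\rho+\delta/2$ has error at most $\delta/2$, and DNNs approximate it uniformly on $\Phi(I)$.

Finally, any DNN within $\eta/3$ of $\Phi$ has resolution at most $\delta$. If $\Phi$ is invariant, the average of this DNN over $G$ is an invariant DNN within $\eta/3$ of $\Phi$.
\end{proof}

\subsection{Proof for Section \ref{sec:qfs}: Cubes and Wreath Products}

\begin{proof}[Proof of Proposition \ref{prop:cube}]
Let $c$ be a $k$-coloring whose stabilizer has orbits $O_1,\dots,O_\omega$, where $\omega=\omega_k(G)$. Put $\delta=1/(2k-1)$. For $z\in[0,\delta]^\omega$ define $x(z)\in I$ by
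\[
 x(z)_i=2\delta(c_i-1)+z_a\qquad(i\in O_a).
\]
If $g\in G_c$, then $gx(z)=x(z)$. Otherwise $g$ changes the color of some coordinate, so $\|gx(z)-x(z')\|_\infty\ge\delta$ for all $z'$. Thus $d_G(x(z),x(z'))=\|z-z'\|_\infty$.

Let $j<\omega$. By the Borsuk--Ulam theorem, a continuous map from the cube to $\R^j$ identifies two antipodal boundary points, which are at distance $\delta$. By Lebesgue's covering theorem, a continuous map from the cube to a polyhedron of dimension at most $j$ has a fiber of diameter $\delta$; see \citet{lw}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:hist}]
Let $h(x)=h(y)$. The $m\times m$ matrix with entries
\[
 \sum_{\alpha:\,h_\alpha(x)>0}\frac{\psi_\alpha(x_i)\psi_\alpha(y_{i'})}{m\,h_\alpha(x)}
\]
is doubly stochastic. Hence it is positive along some permutation $\pi$. For each $i$, the points $x_i$ and $y_{\pi i}$ are within $1/q$ of one orbit $\alpha$, so $d_L(x_i,y_{\pi i})\le2/q$.

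If $m>|\cA|$, two of the points $x_i$ are within $1/(2q)$ of the same orbit. Exchanging their partners changes the parity of $\pi$ and adds at most $1/q$ to the distances.
\end{proof}

Let $\gamma_m(N)=\binom{N+m-1}{m}+\binom Nm$ be the number of $A_m$-orbits on $[N]^m$. Then
\begin{equation}\label{eq:rec}
 N_k(R^+\wr A_m)=\gamma_m\big(N_k(R^+)\big).
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:count}]
The number $D_k$ is $1$ on a point and is additive over direct products. For $T=R\wr S_m$ and $N=N_k(R^+)$, it is $N$ if $m>N$ and $mD_k(R)$ otherwise. The second inequality follows by induction, using $\gamma_m(N)\le(m+1)^N$ when $m>N$ and $\gamma_m(N)\le N^m$ otherwise.

For the first, call a $T$-orbit of $3k$-colorings \emph{good} if the stabilizers of its colorings have at least $D_k(T)$ orbits. We show by induction that there are at least $3N_k(T^+)$ good orbits. This is clear for a point and for direct products.

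Let $T=R\wr S_m$. A $T$-orbit of colorings is a multiset of $m$ $R$-orbits, which we call types. The orbit count of its stabilizer is the sum of the orbit counts of the distinct types that occur. By induction there are at least $3N$ good types.

If $m\le N$, every set of $m$ distinct good types is good. The number of such sets is at least
\[
 \binom{3N}m\ge\Big(\frac32\Big)^m\binom{2N}m\ge6\binom{2N}m\ge3\gamma_m(N).
\]
If $m>N$, every multiset with exactly $N$ distinct types is good. There are at least $\binom{3N}N\binom{m-1}{N-1}$ of them. This suffices, because
\[
 \frac{\gamma_m(N)}{\binom{m-1}{N-1}}=\prod_{i=1}^{N-1}\Big(1+\frac N{m-i}\Big)
 \le\prod_{i=1}^{N-1}\Big(1+\frac N{N-i}\Big)=\frac12\binom{2N}N\le\frac13\binom{3N}N.\qedhere
\]
\end{proof}

\subsection{Proof for Section \ref{sec:qfs}: General Groups}

This subsection proves Proposition \ref{prop:structure}. We construct the tree pair, then label subsets of $[n]$ so as to break all other symmetries, and finally store the labels in a coloring.

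\paragraph{Nodes and bundles.}
On each orbit of $G$ choose an unrefinable chain of block systems. Call all their blocks \emph{nodes}. The nodes form a $G$-invariant forest whose roots are the orbits and whose leaves are the singletons. A non-leaf node $v$ has $m_v\ge2$ children, all of one size $d_v$, and $G_v$ induces a primitive group $P_v$ on them. An element of $G$ that fixes a point fixes every node containing it.

A \emph{bundle} is a nonempty set $\Lambda$ of disjoint non-leaf nodes, each with the same number $m$ of children, together with a partition of $\supp\Lambda=\bigcup\Lambda$ into $m$ \emph{members}, such that:
\begin{itemize}\setlength{\itemsep}{0pt}
\item each member is the union of one child of every node of $\Lambda$;
\item every $g\in G$ that maps some node of $\Lambda$ to a node of $\Lambda$ fixes $\Lambda$ and permutes its members.
\end{itemize}
A single non-leaf node is a bundle. We write $d$ for the size of the members. A bundle is \emph{free} if $m\ge7d^2$ and its members can be identified with $[d]$ in such a way that $A_\Lambda:=1\wr A_m$ is contained in $G$. In that case $A_\Lambda$ fixes each node of $\Lambda$, because it is generated by elements that fix a member pointwise. The group $G$ permutes the free bundles.

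\begin{lemma}\label{lem:lift}
Let $\Lambda$ be a bundle with $m\ge7d^2$. Suppose that the elements of $G$ that fix $\Lambda$ and every point outside $\supp\Lambda$ induce at least $A_m$ on the members. Then $\Lambda$ is free.
\end{lemma}

\begin{proof}
Let $B_1,\dots,B_m$ be the members. Choose an odd prime $p$ with $d<p\le2d+1$. Then $2p-1\le m$ and $p\le m-2$. Every $p$-cycle of members has a lift that is trivial outside $\supp\Lambda$, and after taking a suitable power the lift has $p$-power order. Since $p>d$, it is then trivial on each member that it fixes.

Take such lifts $a,b$ of two $p$-cycles that have only $B_1$ in common, with $aB_1=B_2$ and $bB_1=B_3$. A direct check shows that $aba^{-1}b^{-1}$ is the product of the $3$-cycles $(x,ax,bx)$ over $x\in B_1$. For $i>3$, conjugate it by a lift of a $p$-cycle that fixes $B_1,B_2$ and sends $B_3$ to $B_i$. For every $i\ge3$ we obtain an element $\prod_{x\in B_1}(x,ax,\iota_ix)$ of $G$, where $\iota_i:B_1\to B_i$ is a bijection. Identify the members through $a$ and the $\iota_i$. These elements become the cycles $(1\,2\,i)$, which generate $A_m$.
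\end{proof}

\begin{lemma}\label{lem:nest}
Two distinct free bundles have disjoint supports, or the support of one lies in a member of the other.
\end{lemma}

\begin{proof}
Let $\Lambda,\Lambda'$ have parameters $(m,d)$, $(m',d')$ and intersecting supports.

Suppose first that a node $w\in\Lambda'$ is properly contained in a node of $\Lambda$. Then $w$ lies in a member $B_1$ of $\Lambda$. Since $d'\le m'\le|w|\le d$, we have $|\supp\Lambda'|\le d^2\le m-2$. So two members $B_2,B_3$ of $\Lambda$ miss $\supp\Lambda'$. The element of $A_\Lambda$ that cycles $B_1,B_2,B_3$ moves $w$ out of $\supp\Lambda'$. By the definition of a bundle it fixes no node of $\Lambda'$, and hence no point of $\supp\Lambda'$. Therefore $\supp\Lambda'\subseteq B_1$.

Now suppose that there is no proper containment in either direction. Then the bundles share a node $v$. The group $A_{\Lambda'}$ fixes $v$, so it permutes the members of $\Lambda$ as it permutes the children of $v$. In particular it moves every point of $\supp\Lambda$. By symmetry the supports are equal, and so are the sets of nodes. For a child $u$ of $v$, the stabilizer of $u$ in $A_{\Lambda'}$ fixes the $\Lambda'$-member containing $u$ pointwise, and it moves every $\Lambda$-member not containing $u$. So the two members containing $u$, which have equal size, coincide. Thus the bundles are equal.
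\end{proof}

\paragraph{The tree pair.}
A \emph{cell} is $[n]$ or a member of a free bundle. We define a tree pair $(T^+[X],T[X])$ on each cell $X$ recursively. For every maximal free bundle $\Lambda$ with support in $X$, construct the pair on one member, transport it to the other members by $A_\Lambda$, and form the wreath products. Then take the direct product of these pairs with trivial groups on the remaining points of $X$.

Put $T^+=T^+[[n]]$ and $T=T[[n]]$. Then $T^+\le G$. By Lemma \ref{lem:nest}, and because $A_\Lambda$ permutes the free bundles, the crowds are exactly the families of members of free bundles. So $G$ maps crowds to crowds.

From now on each free bundle carries the identification that comes from $T$. Thus $T^+$ is generated by the groups $A_\Lambda$, and $T$ by the groups $S_\Lambda:=1\wr S_m$. Cells are blocks for $T$, and the stabilizer of a cell $X$ induces $T[X]$ on it. The index $[T:T^+]$ is a power of $2$.

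\begin{lemma}\label{lem:facts}
\begin{enumerate}\setlength{\itemsep}{0pt}
\item[(a)] $T$ permutes the nodes, with the same orbits as $T^+$. If $X$ is the smallest cell containing a node $u$, then $T[X]$ fixes $u$.
\item[(b)] If a node $v$ belongs to no free bundle, then $T_v$ fixes every child of $v$.
\item[(c)] For every node $v$ and $t\in T^+$, we have $t\in\langle T^+_v,T^+_{tv}\rangle$.
\item[(d)] Let $U$ be a set of nodes. If $g\in G$ maps each node of $U$ into its own $T$-orbit, then $g$ agrees on $U$ with an element of $T$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) On each member, an element of $S_\Lambda$ agrees with an element of $A_\Lambda$. This handles nodes inside a member, and it shows that $S_\Lambda$ fixes each node of $\Lambda$. A node that is not inside a member contains or misses each node of $\Lambda$, so $S_\Lambda$ fixes it.

(b) The smallest cell $X$ containing $v$ is also the smallest cell containing any child of $v$. The group $T_v$ fixes $X$, so (a) applies.

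(c) Assume $tv\ne v$, and let $X$ be the smallest cell containing both nodes. They lie in different members $B,B'$ of one maximal free bundle $\Lambda$ in $X$. The group $\langle T^+_v,T^+_{tv}\rangle$ contains $T^+[B]$ and the stabilizers of $B$ and of $B'$ in $A_\Lambda$. Hence it contains $T^+[B]\wr A_m$, and so it contains some $s$ with $sv=tv$. Finally $s^{-1}t\in T^+_v$.

(d) We multiply $g$ on the left by elements of $T$, working from large cells to small ones, until it fixes every cell that contains a node of $U$. Suppose that it fixes $X$, and that a member of a maximal crowd in $X$ contains $u\in U$. Then $gu$ lies in the $T[X]$-orbit of $u$, hence in the same crowd. Since $g$ permutes the maximal crowds in $X$, it fixes this one. After multiplication by an element of the corresponding $S_\Lambda$, it fixes each member. At the end, each $u\in U$ is mapped into its $T[X]$-orbit, where $X$ is its smallest cell. By (a), it is fixed.
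\end{proof}

\paragraph{The labels.}
We build $G$-invariant sets of nodes $U_0\subset U_1\subset\cdots$, starting with the roots and ending with all nodes. The \emph{frontier} of $U_{s-1}$ is its set of minimal nodes, which is a partition of $[n]$. At step $s$ we choose a $G$-orbit of bundles made of frontier nodes, and we add all children of these nodes to get $U_s$. So every non-leaf node belongs to exactly one chosen bundle. Put
\[
 K_s:=\{g\in G: g\text{ maps each node of }U_s\text{ into its own }T\text{-orbit}\}.
\]
This is a group containing $T^+$. We have $K_0=G$, and the last $K_s$ lies in $T$ by Lemma \ref{lem:facts}(d).

\begin{lemma}\label{lem:label}
The bundles can be chosen, and their members $B$ given $T^+$-invariant integer labels $0\le\ell(B)<7|B|^2$, so that the following holds.
\begin{itemize}
\item[$(*)$] Let $\Lambda$ be chosen at step $s$ and let $v\in\Lambda$. If $g\in K_{s-1}$ fixes $v$ and preserves the labels of the members of $\Lambda$, then $g$ maps each child of $v$ into its own $T$-orbit.
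\end{itemize}
\end{lemma}

\begin{proof}
Write $U=U_{s-1}$ and $K=K_{s-1}$. Let $K^0\trianglelefteq G$ be the subgroup fixing every node of $U$. Below, $v$ and $w$ denote non-leaf frontier nodes.

\emph{Case 1: some $v$ belongs to a free bundle.} Choose the orbit of the bundle $\{v\}$, with all labels $0$. The children of $v$ lie in one $T$-orbit, so $(*)$ holds.

Assume from now on that Case 1 does not apply. Let $\Lambda$ be a bundle of frontier nodes. By Lemma \ref{lem:facts}(b) and (c), every $t\in T^+$ that fixes $\Lambda$ fixes each of its members. So labels may be chosen on one bundle in each $T^+$-orbit and then transported by $T^+$. This preserves $(*)$, since $T^+\le K$.

\emph{Case 2: some $v$ satisfies one of the following $G$-invariant conditions.} We choose the orbit of $\{v\}$.
\begin{itemize}\setlength{\itemsep}{0pt}
\item $m_v<7d_v^2$. Give the children distinct labels.
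\item $P_v$ does not contain $A_{m_v}$. Use the four labels given by (D1).
\item $K^0$ fixes every child of $v$. By Lemma \ref{lem:facts}(d), the action of $K$ on $U$ lies between those of $T^+$ and $T$. So $[K:K^0T^+]$ is a power of $2$. It equals $[K_v:K^0T^+_v]$, because $T^+$ is transitive on the $K$-orbit of $v$. By Lemma \ref{lem:facts}(b), $K^0T^+_v$ fixes every child of $v$. Hence $K_v$ induces a $2$-group on the children, and we use the five labels given by (D2).
\end{itemize}

\emph{Case 3: otherwise.} Now every $v$ has $m_v\ge7d_v^2$, and $K^0$ induces a nontrivial normal subgroup of $P_v\ge A_{m_v}$. So $Q:=[K^0,K^0]\trianglelefteq G$ induces exactly $A_{m_v}$ on the children of $v$. Let $Z_v\trianglelefteq Q$ be the kernel of this action. Choose $v$ with $m=m_v$ maximal, and put $\Lambda=\{w:Z_w=Z_v\}$.

Every $w\in\Lambda$ has $m$ children. Since $m\ge7$, all automorphisms of $A_m$ come from $S_m$. So the stabilizers in $Q$ of the children of $w$ are the same $m$ distinct subgroups for all $w\in\Lambda$. Group the children into members according to their stabilizers. Since $Q$ is normal in $G$, this makes $\Lambda$ a bundle.

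Call a subgroup of $Q$ \emph{full} if it maps onto $Q/Z_v\cong A_m$. If two full subgroups normalize each other, their intersection contains their commutator and is therefore full. Let $w\notin\Lambda$. Then $Z_w$ and $Z_v$ are distinct maximal normal subgroups of $Q$, so $Z_w$ is full. The pointwise stabilizer in $Z_w$ of a child of $w$ is normal in $Z_w$. Its index is at most $d_w!<|A_m|$, because $d_w<m_w\le m$. As $A_m$ is simple, this stabilizer is full.

Intersecting over the children, we see that the pointwise stabilizer of $w$ in $Q$ is full. It is normal in $Q$, so we may also intersect over all $w\notin\Lambda$. Leaves in the frontier are fixed by $Q$. Thus the pointwise stabilizer in $Q$ of $[n]\setminus\supp\Lambda$ is full.

The bundle $\Lambda$ is not free, since Case 1 does not apply. By Lemma \ref{lem:lift}, its members must therefore satisfy $m<7d^2$. Choose the orbit of $\Lambda$, and give the members of each bundle distinct labels.
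\end{proof}

\paragraph{The coloring.}
The labels are unbounded, but they can be stored in sums of bounded colors. The rounding below is the argument of \citet{bf}, with weights.

\begin{proof}[Proof of Proposition \ref{prop:structure}]
It remains to construct $c$. Let $B$ range over the members of all chosen bundles, and write $y(B)=\sum_{i\in B}y_i$ for $y\in\R^n$. The members containing a point $i$ correspond to the non-root nodes containing $i$, and each is at least as large as its node. These nodes at least double in size at each level. Hence
\begin{equation}\label{eq:five}
 \sum_{B\ni i}|B|^{-1/3}\le\sum_{a\ge0}2^{-a/3}<5 .
\end{equation}

Write $\ell(B)$ in base $\lceil|B|^{1/3}\rceil+1$. Nine digits suffice, and each lies in $[0,2|B|^{1/3}]$. Fix one of the nine positions. Let $\lambda(B)$ be the digit of $B$ there, and let $\bar\lambda(B)$ be the average of $\lambda$ over the members of the same bundle. Put
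\[
 y=\sum_B 11\,|B|^{-2/3}\big(\lambda(B)-\bar\lambda(B)\big)\mathbf 1_B .
\]
This vector is $T^+$-invariant, and $\|y\|_\infty<110$ by \eqref{eq:five}.

Split the terms of each bundle according to its nodes. Then $y$ is a sum of one vector for each non-leaf node $w$. That vector is supported on $w$, is constant on each child of $w$, and has sum zero. It therefore has equal sums over all children of any node $v\ne w$. It follows that members $B,B'$ of one bundle satisfy
\begin{equation}\label{eq:gap}
 y(B)-y(B')=11\,|B|^{1/3}\big(\lambda(B)-\lambda(B')\big).
\end{equation}

We now round $y$ to an integer vector $z$. Start from $z=y$. Call a coordinate \emph{floating} if it is not an integer, and call $B$ \emph{active} if it has more than $5|B|^{1/3}$ floating coordinates. As long as some coordinate floats, \eqref{eq:five} shows that there are fewer active sets than floating coordinates. So we can move the floating coordinates along a line that preserves all active sums, until one of them reaches an integer. Repeat this until none floats. Each $z_i$ stays in $[\lfloor y_i\rfloor,\lceil y_i\rceil]$, and $z(B)$ changes only after $B$ has become inactive. Thus
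\begin{equation}\label{eq:round}
 z\in\{-110,\dots,110\}^n,\qquad |z(B)-y(B)|\le5|B|^{1/3}\quad\text{for all }B .
\end{equation}
The nine vectors $z$ together form a coloring $c$ with $221^9$ colors.

Let $g\in G_c$, and assume inductively that $g\in K_{s-1}$. Let $v$ be a node of a bundle $\Lambda$ chosen at step $s$. Take $t\in T^+$ with $tv=gv$. Then $t^{-1}g\in K_{s-1}$ fixes $v$, so it sends each member $B$ of $\Lambda$ to a member $B'$ of $\Lambda$. In each digit position,
\[
 z(B)=z(gB)=z(tB')\qquad\text{and}\qquad y(tB')=y(B').
\]
By \eqref{eq:round}, $|y(B)-y(B')|\le10|B|^{1/3}$. By \eqref{eq:gap}, the digits of $B$ and $B'$ agree. So $t^{-1}g$ preserves the labels. By $(*)$, it maps each child of $v$ into its own $T$-orbit, and so does $g$. Hence $g\in K_s$. After the last step we get $g\in T$.
\end{proof}

\subsection{Proof for Section \ref{sec:inv}}

Fix $T^+\le T$ and $c$ as in Proposition \ref{prop:structure}. We need three lemmas.

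\begin{lemma}\label{lem:double}
For a tree pair $R^+\le R$, the number $\nu(R)$ of double cosets $R^+\backslash R/R^+$ satisfies $2\nu(R)\le N_2(R^+)$.
\end{lemma}

\begin{proof}
This is clear for a point and is preserved by direct products. Fix a transposition $\tau$. Every double coset in $R\wr S_m$ contains an element $(r_1,\dots,r_m)\pi$ with $\pi\in\{1,\tau\}$. The double coset does not change if each $r_i$ moves within its own double coset, or if the $r_i$ are permuted evenly. Hence, by \eqref{eq:super} for $A_m$, the induction hypothesis and \eqref{eq:rec},
\[
 2\nu(R\wr S_m)\le4\gamma_m(\nu(R))\le\gamma_m(2)\gamma_m(\nu(R))\le\gamma_m(2\nu(R))\le N_2(R^+\wr A_m).\qedhere
\]
\end{proof}

\begin{lemma}[Bounded Ambiguity]\label{lem:index}
Let $\cC$ be a crowd with $m$ members of size $d$ and member pair $(R^+,R)$, where $m>N_{C_0}(R^+)$. There is a group $R^+\le\widehat L\le S_d$ such that $W=\widehat L\wr S_m$ and $H=G\cap W$ have the following properties.
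\begin{enumerate}\setlength{\itemsep}{0pt}
\item[(a)] The stabilizer $G_\cC$ normalizes $W$ and $H$. It acts on the bins of the $\widehat L$-histogram so that the histogram is equivariant.
\item[(b)] $[W:H]\le N_{2C_0}(R^+)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Tuples in $S_d^m$ denote permutations supported on the crowd. Let $A=1\wr A_m\le G$, and put
\[
 L=\{l:(l,1,\dots,1)\in G\},\qquad \widehat L=\{l:(l,l^{-1},1,\dots,1)\in G\}.
\]
Conjugation by $A$ shows that the choice of positions does not matter. We first note:
\begin{itemize}
\item[$(\dagger)$] If a tuple in $G$ has at most three nontrivial entries, then its entries lie in $\widehat L$.
\end{itemize}
Indeed, for $e=(e_1,e_2,e_3,1,\dots,1)$ and $a=(1\,4\,5)\in A$, we have
\[
 e\,ae^{-1}a^{-1}=(e_1,1,1,e_1^{-1},1,\dots,1).
\]
Applying $(\dagger)$ to the product $(l,l^{-1},1,1,\dots)(l',1,l'^{-1},1,\dots)$ shows that $\widehat L$ is a group. By $(\dagger)$ it contains $L$, and by conjugation it normalizes $L$. Also $R^+\le L$.

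(a) Let $g\in G_\cC$ act on the support as $\bar g\pi$, where $\bar g=(g_1,\dots,g_m)$ and $\pi\in S_m$. Since $\pi$ normalizes $A$, we have $\bar gA\bar g^{-1}=gAg^{-1}\le G$. For a $3$-cycle $a\in A$, the tuple $\bar ga\bar g^{-1}a^{-1}\in G$ has entries $g_ig_{a^{-1}i}^{-1}$. By $(\dagger)$, all the $g_i$ lie in the coset $\widehat Lg_1$. Next, conjugate by $g$ the tuple with entries $l,l^{-1}$ in positions $\pi^{-1}1,\pi^{-1}2$, where $l\in\widehat L$. By $(\dagger)$, $g_1lg_1^{-1}\in\widehat L$.

So $g$ acts on the support as an element of $W$ times the diagonal tuple $(g_1,\dots,g_1)$, and $g_1$ normalizes $\widehat L$. Thus $g$ normalizes $W$ and $H$. The map $g\mapsto\widehat Lg_1$ is a homomorphism, and $h_{g_1\alpha}(gx)=h_\alpha(x)$.

(b) Fix a transposition $\tau$. Left multiplication by elements of $H$ reduces any element of $W$ to the form $(l,1,\dots,1)\pi$, with $\pi\in\{1,\tau\}$ and $l$ in a fixed transversal of $L$ in $\widehat L$. So $[W:H]\le2[\widehat L:L]$.

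Let $c_i$ be the restriction of $c$ to the $i$-th member. Since $m>N_{C_0}(R^+)$, there are $i\ne i'$ and $t\in R^+$ with $c_{i'}=tc_i$. Suppose that $l\in\widehat L$ fixes $c_i$. The tuple with $l$ in position $i$ and $tl^{-1}t^{-1}$ in position $i'$ then lies in $G_c\le T$, so $l\in R$. Therefore
\[
 [\widehat L:L]\le[\widehat L:L\widehat L_{c_i}]\cdot[\widehat L\cap R:L\cap R].
\]
The first factor is the number of $L$-orbits in $\widehat Lc_i$, so it is at most $N_{C_0}(R^+)$. The group $L\cap R$ is normal in $\widehat L\cap R$ and contains $R^+$. Its cosets are thus unions of $R^+$-double cosets, and the second factor is at most $\nu(R)$. By Lemma \ref{lem:double} and \eqref{eq:super},
\[
 [W:H]\le N_{C_0}(R^+)N_2(R^+)\le N_{2C_0}(R^+).\qedhere
\]
\end{proof}

A space covered by $r$ small balls is encoded by the distances to their centers, but the centers may admit no symmetric choice. The next lemma avoids that choice. It uses eigenfunctions of a kernel as coordinates, in the spirit of \citet{bbg}.

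\begin{lemma}[Equivariant Encoding]\label{lem:spectral}
Let a finite group $J$ act by isometries on a pseudometric space $(F,\sigma)$ that is covered by $r$ closed balls of radius $\delta>0$. There are an orthogonal representation $E$ of $J$ with $\dim E\le r^4$ and a bounded continuous equivariant map $\theta:F\to E$ whose fibers have diameter at most $8\delta$.
\end{lemma}

\begin{proof}
Let $\mu$ be the average over $J$ of the uniform probability measure on the $r$ centers. Every translate of the cover is a cover, so every closed $\delta$-ball has measure at least $1/r$. Put
\[
 \chi_x(z)=\min\{1,(2-\sigma(x,z)/\delta)_+\}.
\]
Let $\mathcal K$ be the integral operator on $L^2(\mu)$ with kernel $\chi_x(z)$. It is self-adjoint and commutes with $J$, and its squared eigenvalues sum to at most $1$. Let $E$ be the sum of the eigenspaces whose eigenvalues have absolute value at least $r^{-2}$. Then $\dim E\le r^4$. Let $\theta(x)$ be the orthogonal projection of $\chi_x$ to $E$. This map is bounded, continuous and equivariant.

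Suppose $\theta(x)=\theta(y)$. Then $\chi_x-\chi_y$ is orthogonal to $E$ and has norm at most $1$, so $\|\mathcal K\chi_x-\mathcal K\chi_y\|\le r^{-2}$. On the other hand, $\mathcal K\chi_x$ vanishes outside the $4\delta$-ball around $x$, and
\[
 \|\mathcal K\chi_x\|\ge\int\mathcal K\chi_x\,d\mu=\int\chi_x(z)\Big(\int\chi_z\,d\mu\Big)d\mu(z)\ge r^{-2}.
\]
If $\sigma(x,y)>8\delta$, then $\mathcal K\chi_x$ and $\mathcal K\chi_y$ have disjoint supports. Their distance is then at least $\sqrt2\,r^{-2}$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The lower bounds are Proposition \ref{prop:cube} with $k=\kappa$. For the upper bounds put
\[
 C_1=3C_0(2C_0)^5,\qquad C=48C_1,\qquad q=\lfloor(\kappa-1)/C_1\rfloor .
\]
If $q=0$, then $C/\kappa\ge1$ and a constant encoder suffices. Otherwise $2q\ge q+1\ge\kappa/C_1$, so $24/q\le C/\kappa$. Put $k=(2C_0)^5q$ and $D=D_k(T)$. Since $3C_0k=C_1q<\kappa$, inequality \eqref{eq:budget} gives $D\le j$. It is therefore enough to prove
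\[
 b_D(G),\ u_D(G),\ b^{\inv}_{2D+1}(G)\ \le\ 24/q .
\]
Crowds are selected with respect to $k$. By \eqref{eq:rec}, $N_k(R^+)$ depends only on how the crowds inside a member are nested. So $G$ permutes the selected crowds.

\emph{Step 1: an unconstrained encoder.} Keep the coordinates outside the selected crowds, and replace each selected crowd by its $R^+$-histogram with parameter $q$. This uses at most $D$ features. By Lemma \ref{lem:hist} and $T^+\le G$, the resolution is at most $3/q$.

\emph{Step 2: local equivariant maps.} Choose one selected crowd $\cC$ in each $G$-orbit. Take $\widehat L,W,H$ from Lemma \ref{lem:index}, and put $r=N_{2C_0}(R^+)\ge2$. In this step $x,y$ denote inputs restricted to the support of $\cC$. Let $h$ be the $\widehat L$-histogram with parameter $q$. It takes values in a simplex with $N_q(\widehat L)\le N_q(R^+)$ vertices.

By Lemma \ref{lem:hist} and compactness, there is $\eta>0$ such that $\|h(x)-h(y)\|<\eta$ implies $d_W(x,y)<3/q$. Subdivide the simplex barycentrically until all stars have diameter less than $\eta$. For a vertex $V$ of the subdivision, let $\beta_V(x)$ be the barycentric coordinate of $h(x)$ at $V$. For each $x$, at most $N_q(R^+)$ of these numbers are nonzero. The group $G_\cC$ permutes the vertices, and $\beta_{gV}(gx)=\beta_V(x)$.

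Consider the vertices for which $F_V=\{x:\beta_V(x)>0\}$ is nonempty. The set $F_V$ is $W$-invariant and has $d_W$-diameter at most $3/q$. A $W$-orbit in $F_V$ splits into at most $[W:H]\le r$ orbits of $H$. So $F_V$ is covered by $r$ balls of radius $3/q$ for the pseudometric $d_H$. The stabilizer of $V$ in $G_\cC$ acts on $(F_V,d_H)$ by isometries, because it normalizes $H$. Lemma \ref{lem:spectral} gives a bounded continuous map $\theta_V:F_V\to E_V$, equivariant for this stabilizer, with
\[
 \dim E_V\le r^4,\qquad \theta_V(x)=\theta_V(y)\ \Longrightarrow\ d_H(x,y)\le24/q .
\]

\emph{Step 3: gluing.} Transport $W$, $H$ and the functions $\beta_V$ to the other selected crowds by $G$. This is well defined by Lemma \ref{lem:index}(a). Choose $\theta_V$ for one pair $(\cC,V)$ in each $G$-orbit of pairs, and transport it too, so that the spaces $E_V$ over that orbit form the induced representation. Define
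\[
 \Theta(x)=\Big((x_i)_{i\text{ outside the selected crowds}},\ \big(\beta_V(x),\ \beta_V(x)\theta_V(x)\big)_{\cC,V}\Big),
\]
where $\beta_V\theta_V=0$ outside $F_V$. Since the $\theta_V$ are bounded, $\Theta$ is a continuous equivariant map from $I$ to a finite-dimensional representation $E$ of $G$.

Suppose $\Theta(x)=\Theta(y)$. For each selected crowd there is $V$ with $\beta_V(x)=\beta_V(y)>0$. Then $\theta_V(x)=\theta_V(y)$, so the restrictions of $x$ and $y$ are within $24/q$ modulo $H$. The groups $H$ lie in $G$ and have disjoint supports, and the remaining coordinates agree. Hence $d_G(x,y)\le24/q$.

For a given $x$, the nonzero components belonging to one crowd lie in summands of total dimension at most
\[
 N_q(R^+)(1+r^4)\le N_q(R^+)\,N_{2C_0}(R^+)^5\le N_k(R^+),
\]
by \eqref{eq:super}. So $\Theta(I)$ is contained in a set $Y\subset E$ that is a finite union of closed balls in linear subspaces of dimension at most $D$.

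\emph{Step 4: passing to the quotient.} Let $p:E\to\R^M$ list generators of the ring of invariant polynomials. Since $G$ is finite, $p$ separates orbits. The encoder $p\circ\Theta$ is invariant. If it identifies $x$ and $y$, then $\Theta(x)=\Theta(gy)$ for some $g\in G$. So its resolution is at most $24/q$.

The set $p(Y)$ is compact and semialgebraic of dimension at most $D$. It is therefore homeomorphic to a polyhedron of dimension at most $D$ \citep{bcr}, and $u_D(G)\le24/q$.

Finally we use a generic projection, as in \citet{dym}. The nonzero differences of points of $p(Y)$ form a semialgebraic set of dimension at most $2D$. The linear maps $\R^M\to\R^{2D+1}$ that annihilate a given nonzero vector have codimension $2D+1$. So a generic linear map is injective on $p(Y)$, and $b^{\inv}_{2D+1}(G)\le24/q$.

\emph{Step 5: proof of \eqref{eq:dim}.} Let $l=\lfloor1/(2\varepsilon)\rfloor$. For $j<\omega_l(G)$, Proposition \ref{prop:cube} gives $u_j\ge1/(2l-1)>\varepsilon$. Now let $l=\lceil C/\varepsilon\rceil$ and $j=\omega_l(G)$. Either $j=n$ and $u_j=0$, or $\kappa_j>l$ and $u_j\le C/l\le\varepsilon$.
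\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:cover}]
For $k\ge2$ we have $\cN_{1/(2k)}(\Delta_G)=N_k(G)$. Indeed, the orbits of the grid $\{\frac1{2k},\frac3{2k},\dots,\frac{2k-1}{2k}\}^n$ give a cover. The orbits of the grid $\{0,\frac1{k-1},\dots,1\}^n$ are at mutual distance more than $1/k$, so they need distinct balls. The identity is trivial for $k=1$.

Take a $k$-coloring whose stabilizer has $\omega_k(G)$ orbits, and pair it with the indicator of any union of these orbits. The resulting $2k$-colorings are pairwise inequivalent, so $2^{\omega_k(G)}\le N_{2k}(G)$. With $k=\lceil C/\varepsilon\rceil\le2C/\varepsilon$, this and \eqref{eq:dim} give the first inequality.

For the second, let $k=\lceil1/(2\varepsilon)\rceil\le1/\varepsilon$. By Lemma \ref{lem:count} and \eqref{eq:budget},
\[
 \cN_\varepsilon(\Delta_G)\le N_k(G)\le N_k(T^+)\le(n+1/\varepsilon)^{\omega_{3C_0k}(G)} .
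\]
By \eqref{eq:dim}, the exponent is at most $\dim_{1/(6C_0k)}\Delta_G\le\dim_{\varepsilon/C'}\Delta_G$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:vol}]
A coloring with trivial stabilizer has $|G|$ distinct translates. Hence $\kappa_{n-1}(G)\ge|G|^{1/n}$. For transitive $G$, (D3) gives $\kappa_{n-1}(G)\le48|G|^{1/n}$. Now apply Theorem \ref{thm:main} with $\vol(\Delta_G)=1/|G|$.
\end{proof}

\subsection{Proof for Section \ref{sec:equiv}}

\begin{proof}[Proof of Theorem \ref{thm:equiv}]
Since $\St(G)\le G$, we have $\omega_k(G)\le\omega_k(\St(G))$. Giving the point $1$ a new color shows that $\omega_k(\St(G))\le\omega_{k+1}(G)$. Hence
\[
 \kappa_j(\St(G))\le\kappa\le\kappa_j(\St(G))+1\le2\kappa_j(\St(G)).
\]
Theorem \ref{thm:main} then gives $b_{2j+1}^{\inv}(\St(G))\le2C/\kappa$ and $b_j(\St(G))\ge1/(2\kappa-1)$.

The map $f=(f_1\circ\tau_i)_i$ is $1$-Lipschitz exactly when $f_1$ is. Its distance from the network \eqref{eq:equiv} is $\|f_1-\rho\circ\Phi\|_{L^\infty(I)}$. Both assertions now follow from Proposition \ref{prop:error} applied to $\St(G)$.
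\end{proof}

\end{document}
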